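# Optimal Rates for Sparse Functional Data via Subject-Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each of $n$ random curves is observed at only a few random times, standard estimators of the mean function converge at a nonparametric rate. Known upper bounds pay for both measurement error and variation between subjects, whereas the nonparametric lower bound accounts only for measurement error. This leaves a polynomial gap when measurements are accurate. We close the gap by adapting client-variance reduction from federated learning. For curves with $r$ derivatives, we determine the minimax risk up to constants, for every $n$, every number $m\ge2$ of visits per curve, and every noise level $\sigma\in[0,1]$. Without noise, two visits per curve give risk $\Theta(\log n/n)$, and three give $\Theta(1/n)$ when $r\ge2$. The previous bound in both cases is $O(n^{-2r/(2r+1)})$. With noise and bounded $m$, the effective noise variance is $\sigma$ divided by an explicit power of $\log(1/\sigma)$. We give two optimal estimators, SHIRE and FRESH, the second of which does not use the design density. We also show that six noiseless visits suffice for root-$n$ covariance estimation.

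## 1 Introduction

Longitudinal studies typically follow many subjects and measure each at a few irregular times. The usual model [5, 13, 23] is

$$Y_{il}=X_i(T_{il})+\xi_{il},\qquad i=1,\dots,n,\quad l=1,\dots,m. \tag{1.1}$$

Here the $X_i$ are independent copies of a random curve $X$ on $[0,1]$, the $T_{il}$ are independent visit times, and the errors $\xi_{il}$ have variance at most $\sigma^2$. The basic task is to estimate $\mu=\mathbb EX$ in squared $L^2$ loss.

### 1.1 Rates for sparse designs

For curves with $r$ square-integrable derivatives and a fixed positive noise level, Cai and Yuan [5] proved that the minimax rate is

$$n^{-1}+(nm)^{-2r/(2r+1)}. \tag{1.2}$$

Similar transitions between sparse and dense designs hold for kernel smoothers [16, 24]. Hall, Müller and Wang [13] showed that eigenfunction estimation from a few noisy visits is also a nonparametric problem.

Two sources of randomness contribute to the second term of (1.2). One is the *measurement variance* $\sigma^2$. The other is the *subject-variance* $\operatorname{Var}X(t)$. A smoother applied to the pooled data pays for their sum. The standard lower bound takes every curve equal to $\mu$, and so gives only $(\sigma^2/(nm))^{2r/(2r+1)}$. For exact measurements and bounded $m$, the risk could therefore lie anywhere between $n^{-1}$ and $n^{-2r/(2r+1)}$. We know of no result that closes this gap.

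**Table 1.** Risk for a fixed number $m\ge2$ of visits, up to constants. Here $a=2r/(2r+1)$ and $p=\min\{r,m-1\}$.

| Result | $\sigma=0$, $p=1$ | $\sigma=0$, $p\ge2$ | Added term for $0<\sigma\le1$ |
|---|---|---|---|
| Upper bound [5] | $n^{-a}$ | $n^{-a}$ | absorbed in $n^{-a}$ |
| Standard lower bound | $1/n$ | $1/n$ | $(\sigma^2/n)^a$ |
| **This paper, upper and lower bounds** | $\log n/n$ | $1/n$ | $\big(\sigma/(n\log^{p-1}(e+1/\sigma))\big)^a$ |

### 1.2 Methods that use a subject's other visits

Lin and Carroll [17] found that conventional kernel estimating equations do best by ignoring within-subject correlation. Wang [22] constructed a kernel method that benefits from it, improving the asymptotic variance but not the rate. Differencing two observations of the same unit is also the basis of repeat-sales price indices [2], where Case and Shiller [6] downweight pairs that are far apart in time.

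Our starting point is the federated method COFIG of Zhao, Burlachenko, Li and Richtárik [25]. They separate variance between clients from variance within a client, and reduce the former by transmitting only a residual relative to a client-specific *shift*. One random sample writes the shifts, and an independent sample reads the residuals. Their analysis records where each shift was last written, and splits its error into a staleness part and a transmission part. These ingredients build on SAGA [9], DIANA [18] and the two-sample decoupling of Reddi et al. [19].

In (1.1), subjects play the role of clients and visits play the role of participation rounds. This suggests a question.

> *How much of the subject-variance can be removed when every subject is seen only a few times?*

### 1.3 Our contributions

1. We construct SHIRE, which uses some visits of a subject to write a shift and the others to read residuals. It attains the rates in Table 1 (Theorem 3.1). Without noise, it turns three random values of a smooth curve into an unbiased estimate of the whole curve with finite variance. This yields root-$n$ estimators of the mean and covariance (Corollary 3.2).
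2. We construct FRESH, which attains the same rate for the mean without knowing the density of the visit times (Theorem 4.1).
3. We prove a matching lower bound for all estimators, including the logarithmic factors and the dependence on $m$ (Theorem 5.1).

## 2 Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_I$ for the norms of $L^2[0,1]$ and $L^2(I)$, and $\|f\|_{H^r}^2=\sum_{k=0}^r\|f^{(k)}\|^2$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $r$ and on $g_\pm$ below.

### 2.1 Assumptions about the curves and visits

**Assumption 2.1 (Smoothness).** For an integer $r\ge1$, the curves are i.i.d. with $\mathbb E\|X\|_{H^r}^2\le1$.

**Assumption 2.2 (Design and noise).** We have $m\ge2$. The times are i.i.d. with a density $g$ satisfying $0<g_-\le g\le g_+$. The errors are i.i.d. and centered, with variance at most $\sigma^2\le1$. Curves, times and errors are independent.

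Put $p=\min\{r,m-1\}$ and $\tau=\sigma m^r$. Define the *effective variance*

$$v=\sigma^2+\frac{\sigma m^{-r}}{\log^{p-1}(e+1/\tau)},$$

with $v=0$ when $\sigma=0$. Note that $m^p\asymp m^r$ and $v\le2\sigma$. The rate we establish is

$$\Psi=\frac1n+\Big(\frac{v}{nm}\Big)^{\frac{2r}{2r+1}}+\mathbf 1\{p=1\}\,\frac{\log n}{nm^2}. \tag{2.1}$$

Let $k_*=(nm/v)^{1/(2r+1)}\in[1,\infty]$, so that the middle term equals $k_*^{-2r}$.

### 2.2 Local projection operators

We use Alpert's piecewise polynomial multiresolution [1]. A dyadic interval $I$ at level $j$ has length $\ell=2^{-j}$. Let $P_I$ be the orthogonal projection onto functions supported on $I$ that are polynomials of degree less than $r$ there. If $I',I''$ are the halves of $I$, let $Q_I=P_{I'}+P_{I''}-P_I$. The following facts are standard.

- **(P1)** $Q_I$ is an orthogonal projection that annihilates polynomials of degree less than $r$.
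- **(P2)** $Q_If=\int K_I(t)f(t)\,dt$, where $K_I(t)$ belongs to the range of $Q_I$ and $\|K_I(t)\|^2\le C\ell^{-1}\mathbf 1_I(t)$. The operator $P_I$ has a representation of the same kind.
- **(P3)** For $J\ge j_0$, the operators $P_I$ at level $j_0$ and $Q_I$ at levels $j_0,\dots,J-1$ have mutually orthogonal ranges. Their sum $\Pi_J$ satisfies $\|f-\Pi_Jf\|\le2^{-Jr}\|f^{(r)}\|$.

## 3 SHIRE: An Estimator from Shifted Residuals

Section 3.1 describes the estimator, and Section 3.2 states its guarantees. In this section $g$ is known.

### 3.1 SHIRE algorithm

Split each subject's visits by their index $l$ into $p+1$ groups of size $b=\lfloor m/(p+1)\rfloor\asymp m$, discarding any remainder. The first $p$ groups are *writers* and the last consists of *readers*.

**Shifts.** The *inner side* of a dyadic interval $I$ is its left side if $I\subset[1/2,1]$, and its right side otherwise. Let $w_k$ be the visit of writer group $k$ nearest to $I$ on the inner side. For an integer $\kappa\ge1$, we say that $w_k$ has *class* $\kappa$ if

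$$4^{-\kappa}/m\le\operatorname{dist}(w_k,I)<2\cdot4^{-\kappa}/m .$$

Each level is assigned an order $q\le p$ and a set $\mathcal K$ of integer tuples $1\le\kappa_1<\dots<\kappa_q$ with a common sum $L$. Let $E_I$ be the event that $w_1,\dots,w_q$ exist and have classes forming a tuple in $\mathcal K$. Put $\pi_I=\mathbb P(E_I)$. On $E_I$, the *shift* $h_I$ is the polynomial of degree less than $q$ through these $q$ observations.

**Parameters.** For level $j$, let $\lambda=\lfloor\log_4(2^j/m)\rfloor$. Let $j_0$ be the first level with $\lambda\ge r^2$, so that $2^{j_0}\asymp m$. Put $\Lambda=\max\{r^2,\lceil\log_4(1/\tau)\rceil\}$, which is infinite when $\sigma=0$. For $j\ge j_0$ there are three cases.

- **(a)** If $\lambda\ge\Lambda$, take $q=p$ and all tuples with sum $L=\Lambda$.
- **(b)** If $\lambda<\Lambda$ and $p=1$, take $q=1$, $L=\lambda$ and $\mathcal K=\{(\lambda)\}$.
- **(c)** If $\lambda<\Lambda$ and $p\ge2$, take $q=2$, $L=\min\{\Lambda,2\lambda-1\}$ and $\mathcal K=\{(L-\lambda,\lambda)\}$.

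In every case $\mathcal K$ is nonempty and $\kappa_q\le\lambda$. Finally, let $J$ be the smallest integer with $J\ge j_0$ and $2^J\ge\min\{n,k_*\}$.

> **Algorithm 1: SHIfted REsiduals (SHIRE)**
>
> 1. For each subject and each $I$ at levels $j_0,\dots,J-1$, compute
> $$\mathcal C_I=\frac{\mathbf 1_{E_I}}{\pi_I}\cdot\frac1b\sum_{\text{readers }(T,Y)}\frac{K_I(T)}{g(T)}\big(Y-h_I(T)\big).$$
> 2. For each $I$ at level $j_0$, compute a *base term* by the same formula, using the kernel of $P_I$, the shift $h_I=0$, and the sure event as $E_I$.
> 3. Let $\hat X_i$ be the sum of all terms of subject $i$. Return $\hat\mu=\frac1n\sum_i\hat X_i$.

The shift is independent of the readers, and $Q_I$ annihilates it. Consequently,

$$\mathbb E[\mathcal C_I\mid X]=\mathbb E\Big[\frac{\mathbf 1_{E_I}}{\pi_I}\,Q_I(X-h_I)\,\Big|\,X\Big]=Q_IX. \tag{3.1}$$

A stale or noisy shift thus affects only the variance.

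### 3.2 Convergence results for SHIRE

**Theorem 3.1 (SHIRE).** Under Assumptions 2.1 and 2.2, Algorithm 1 satisfies $\mathbb E\|\hat\mu-\mu\|^2\lesssim\Psi$.

For $\sigma=1$ this recovers (1.2). For $\sigma=0$ the nonparametric term disappears. In that case the truncation can be removed, which gives an analogue of the unbiased compressors in [25].

**Corollary 3.2 (Noiseless curves).** Let $\sigma=0$, and apply Algorithm 1 with $r=2$, $m=3$ and $J=\infty$.

1. We have $\mathbb E[\hat X\mid X]=X$ and $\mathbb E[\|\hat X\|^2\mid X]\le C\|X\|_{H^2}^2$. Hence $\sqrt n(\hat\mu-\mu)$ has a centered Gaussian limit in $L^2[0,1]$.
2. Suppose $n\ge2$, each subject has six visits, and $\mathbb E\|X\|_{H^2}^4\le1$. Then the covariance function $\Gamma$ has a symmetric unbiased estimator with $\mathbb E\|\hat\Gamma-\Gamma\|_{L^2([0,1]^2)}^2\le C/n$.

By standard perturbation bounds [4, Chapter 4], part 2 gives root-$n$ estimators of eigenfunctions with simple positive eigenvalues. So the nonparametric behavior found in [13] need not persist without measurement error.

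### 3.3 Proof sketch and technical novelty

Following the virtual-sequence argument of [25], we introduce a *virtual shift* $\bar h_I$ that interpolates the noiseless values at $w_1,\dots,w_q$. We then split

$$X-h_I=\underbrace{(X-\bar h_I)}_{\text{staleness}}+\underbrace{(\bar h_I-h_I)}_{\text{noise}}. \tag{3.2}$$

Suppose $m$ is bounded. The staleness is of the order of the product of the writers' distances from $I$, which is about $4^{-L}$. The noise part is $O(\sigma)$, because these distances are geometrically separated.

A typical subject's shift is too stale to improve the rate. The new step is to keep, separately for each interval, only the rare subjects whose shift is fresh. These form a fraction of about $|\mathcal K|4^{-L}$, while their squared staleness is about $16^{-L}$. The variance per coefficient is therefore of order

$$(4^L\sigma^2+4^{-L})/|\mathcal K|.$$

Taking $4^{-L}\approx\sigma$ balances the two terms. There are about $L^{p-1}$ ways to divide the staleness among $p$ writers, which explains the logarithm in $v$.

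The sum over levels resembles multilevel Monte Carlo [14] and its unbiased version [20]. Those methods choose their evaluation points, whereas ours are supplied at random. Appendix A contains the full proof.

## 4 FRESH: The Same Rate with an Unknown Design

SHIRE uses $g$ and $\pi_I$ exactly. We now replace both by quantities computed from the data.

### 4.1 FRESH algorithm

The groups, shifts and parameters are unchanged. We replace $\pi_I$ by an empirical frequency. We replace division by $g$ with integration over nearest-neighbor cells, as in the Gasser–Müller estimator [11].

> **Algorithm 2: density-FREe SHifts (FRESH)**
>
> 1. For each $I$ at levels $j_0,\dots,J-1$, let $N_I$ count the subjects for which $E_I$ holds. Give them weight $\alpha_i=n/N_I$, and give the others weight zero.
> 2. Pool all readers lying in $I$. Assign to each the cell $V$ of points of $I$ nearest to it.
> 3. With $i$ denoting the reader's subject, compute
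> $$\hat\theta_I=\sum_{\text{readers }(T,Y)\text{ in }I}\alpha_i\big(Y-h_{i,I}(T)\big)\,Q_I\mathbf 1_V .$$
> 4. Compute base terms at level $j_0$ in the same way, using $P_I$, zero shifts and $\alpha_i=1$. Return the sum $\hat\mu$ of all terms.

### 4.2 Convergence results for FRESH

**Theorem 4.1 (FRESH).** Under Assumptions 2.1 and 2.2, Algorithm 2 satisfies $\mathbb E\|\hat\mu-\mu\|^2\lesssim\Psi$.

No smoothness of $g$ is required, and the algorithm does not use $g_\pm$. In exchange, FRESH loses the exact unbiasedness behind Corollary 3.2. The proof is in Appendix B.

## 5 Optimality of the Rates

**Theorem 5.1 (Lower bound).** Fix $n,m,\sigma,g$ as in Assumption 2.2, and let the errors be $N(0,\sigma^2)$. For every estimator $\hat\mu$, there is a Gaussian process satisfying Assumption 2.1 for which $\mathbb E\|\hat\mu-\mu\|^2\gtrsim\Psi$.

The proof is in Appendix C. Together with Theorem 4.1, it shows that the minimax risk is of order $\Psi$, whether or not $g$ is known. For fixed $m$, this settles exactly when the parametric risk $O(1/n)$ is attainable.

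- If $m=2$ or $r=1$, it is not attainable, even without noise.
- If $m\ge3$ and $r\ge2$, it is attainable if and only if $\sigma=O(n^{-1/(2r)}\log^{p-1}n)$.

## 6 Conclusion

Writing a shift with some visits and reading residuals with others removes as much subject-variance as any estimator can, up to constants. This determines the minimax risk in model (1.1) at every noise level $\sigma\le1$. Our estimators use $r$ and an upper bound on $\sigma$, and we have not optimized their constants or tested them numerically. Adaptation, noninteger smoothness, and the fewest visits needed for root-$n$ covariance estimation remain open.

## Appendix A: Proofs for SHIRE

For a level $j\ge j_0$, an interval $I$ at that level, and $f\in H^r$, define

$$\mathcal E_I(f)=\sigma^2\ell+\mathbb E\big[\|f-h_I\|_I^2\mid E_I,\,X=f\big],\qquad B_j=\frac{4^L\sigma^2+4^{-L}m^{-2q}}{|\mathcal K|\,m\ell}.$$

**Lemma A.1 (Quality of the shifts).** Summing over the intervals at level $j$,

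$$\sum_I\frac{\mathcal E_I(f)}{m\ell\,\pi_I}\lesssim\frac{4^L\sigma^2+4^{-L}m^{-2q}\|f^{(q)}\|^2}{|\mathcal K|\,m\ell}.$$

*Proof.* Fix $\kappa\in\mathcal K$ and put $a_k=4^{-\kappa_k}/m$. Then $\ell\le a_k\le1/(4m)$ and $\prod_ka_k=4^{-L}m^{-q}$.

*Probability of the tuple.* Let $G(a)$ be the design probability of lying on the inner side within distance $a$ of $I$. The probability that $w_k$ has class $\kappa_k$ is

$$(1-G(a_k))^b-(1-G(2a_k))^b.$$

We have $G(2a_k)\le g_+/(2m)$ and $1-G(2a_k)\ge3g_-/4$, so $(1-G(2a_k))^{b-1}\ge c$. By the mean value theorem, the displayed probability is of order $ba_k\asymp4^{-\kappa_k}$. The groups are independent, and different tuples give disjoint events. Hence

$$\pi_I\asymp|\mathcal K|4^{-L},\qquad\mathbb P(\text{the classes equal }\kappa\mid E_I)\lesssim1/|\mathcal K|. \tag{A.1}$$

*Noise.* Given these classes, every $t\in I$ satisfies $|t-w_k|\le3a_k$. Also $|w_k-w_l|\ge\max\{a_k,a_l\}/2$ for $k\ne l$. Each Lagrange basis polynomial is therefore bounded by $6^{q-1}$ on $I$. Averaging over the errors gives $\mathbb E\|\bar h_I-h_I\|_I^2\lesssim\sigma^2\ell$.

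*Staleness.* For $u_0<\dots<u_q$, the recursion and the mean value theorem for divided differences give points $z,z'\in[u_0,u_q]$ with

$$f[u_0,\dots,u_q]=\frac{f^{(q-1)}(z)-f^{(q-1)}(z')}{(q-1)!\,(u_q-u_0)}.$$

By Cauchy–Schwarz, its square is at most $(u_q-u_0)^{-1}\int_{u_0}^{u_q}(f^{(q)})^2$. Now

$$f(t)-\bar h_I(t)=f[t,w_1,\dots,w_q]\prod_k(t-w_k),$$

and these nodes span a length of at least $a_1$. It follows that

$$\|f-\bar h_I\|_I^2\lesssim16^{-L}m^{-2q}\,\frac{\ell}{a_1}\int_{\operatorname{dist}(u,I)\le2a_1}f^{(q)}(u)^2\,du .$$

Each $u$ is counted for $O(a_1/\ell)$ intervals. For fixed $\kappa$, the right side therefore sums over $I$ to $O(16^{-L}m^{-2q}\|f^{(q)}\|^2)$. Averaging over $\kappa$ with (A.1) and using (3.2), we get

$$\sum_I\mathcal E_I(f)\lesssim\sigma^2+16^{-L}m^{-2q}\|f^{(q)}\|^2.$$

The bound on $\pi_I$ in (A.1) completes the proof. ∎

**Lemma A.2 (Sum over levels).** We have $\frac1n\big(1+\sum_{j=j_0}^{J-1}B_j\big)+4^{-Jr}\lesssim\Psi$.

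*Proof.* Note that $1/(m\ell)\asymp4^\lambda$, and that each value of $\lambda$ occurs at no more than two levels.

In case (a), $|\mathcal K|$ is the number of partitions of $\Lambda$ into $p$ distinct parts. Since $\Lambda\ge p(p+1)/2$,

$$|\mathcal K|\ge\frac1{p!}\binom{\Lambda-p(p+1)/2+p-1}{p-1}\gtrsim\Lambda^{p-1}.$$

If $\tau\le1$, then $4^{-\Lambda}\asymp\tau$ and $\Lambda\asymp\log(e+1/\tau)$, and both terms in the numerator of $B_j$ are of order $\sigma m^{-r}$. If $\tau>1$, then $\Lambda=r^2$ and the numerator is $O(\sigma^2)$. In either case $B_j\lesssim v2^j/m$.

In cases (b) and (c) we have $\Lambda>r^2$, so $\tau\le4^{1-\Lambda}$. In case (b) this gives $\sigma\le4^{-\lambda}/m$, and hence $B_j\lesssim m^{-2}$. In case (c) it gives $\sigma\le4^{1-L}$, and hence

$$B_j\lesssim4^{\lambda-L}\le4^{\lambda-\Lambda}+4^{1-\lambda}. \tag{A.2}$$

The bounds (A.2) sum to $O(1)$. Altogether,

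$$\sum_{j=j_0}^{J-1}B_j\lesssim1+v2^J/m+\mathbf 1\{p=1\}J/m^2.$$

If $J=j_0$, the sum is empty. Otherwise $2^J\le2\min\{n,k_*\}$, so $v2^J/(nm)\le2k_*^{-2r}$ and $J\le1+\log_2n$. Finally, $4^{-Jr}\le n^{-2r}+k_*^{-2r}$. ∎

**Proof of Theorem 3.1.** Condition on $X$ and the writers' data, on the event $E_I$. The $b$ reader terms in $\mathcal C_I$ are i.i.d. with mean $Q_I(X-h_I)$. By (P2), the second moment of their average is at most

$$\|X-h_I\|_I^2+\frac C{b\ell}\big(\|X-h_I\|_I^2+\sigma^2\ell\big).$$

Since $m\ell\le1$, this yields

$$\mathbb E[\|\mathcal C_I\|^2\mid X]\lesssim\frac{\mathcal E_I(X)}{m\ell\,\pi_I}. \tag{A.3}$$

At level $j_0$ we have $m\ell\asymp1$. The same calculation bounds the total conditional second moment of the base terms by $C(\|X\|^2+\sigma^2)$.

The terms of $\hat X$ lie in orthogonal subspaces, so their squared norms add regardless of their dependence. Lemma A.1 gives $\mathbb E\|\hat X\|^2\lesssim1+\sum_jB_j$. By (3.1), $\mathbb E\hat X=\Pi_J\mu$. Using (P3) and $\|\mu^{(r)}\|\le1$,

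$$\mathbb E\|\hat\mu-\mu\|^2\le n^{-1}\mathbb E\|\hat X\|^2+4^{-Jr}.$$

Lemma A.2 finishes the proof. ∎

**Proof of Corollary 3.2.** Every level falls under case (c). By Lemma A.1, (A.2) and (A.3), the conditional second moments of the terms sum to at most $C\|X\|_{H^2}^2$. The orthogonal series therefore converges in conditional mean square. Its conditional mean is $\lim_J\Pi_JX=X$. The central limit theorem in Hilbert space gives part 1.

For part 2, apply the construction to two disjoint triples of visits. This gives conditionally independent estimates $\hat X_i'$ and $\hat X_i''$. The random function

$$\tfrac12(\hat X_1'-\hat X_2')\otimes(\hat X_1''-\hat X_2'')$$

has mean $\Gamma$. By conditional independence, its second moment is at most $C\,\mathbb E\|X\|_{H^2}^4$. Average it over $\lfloor n/2\rfloor$ disjoint pairs of subjects and symmetrize. ∎

## Appendix B: Proof of Theorem 4.1

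Fix $I$, and put $M=nb$ and $\mathcal E_I=\mathbb E\,\mathcal E_I(X)$. Let $\rho_i=X_i-h_{i,I}$ for subjects satisfying $E_I$, and let $\rho_i=0$ otherwise. Put $\bar\rho=\frac1n\sum_i\alpha_i\rho_i$. Let $\tilde\rho$ equal $\bar\rho(T)$ on the cell of each reader $T$ in $I$, with $\tilde\rho=0$ if $I$ has no reader. Then

$$\hat\theta_I-Q_I\mu=(\hat\theta_I-Q_I\tilde\rho)+Q_I(\tilde\rho-\bar\rho)+(Q_I\bar\rho-Q_I\mu).$$

We bound the three terms separately. Since $N_I$ is binomial,

$$\mathbb E\frac1{\max\{N_I,1\}}\le\mathbb E\frac2{N_I+1}\le\frac2{n\pi_I}. \tag{B.1}$$

*First term.* Condition on the curves, the writers' data, and the unordered set of all $M$ reader times. The assignment of these times to the $M$ reader slots is a uniform permutation. Hence the conditional mean of $\hat\theta_I$ is $Q_I\tilde\rho$.

For a uniform permutation $\varpi$ and vectors $z_{l,l'}$, Hoeffding's variance formula [15], applied coordinatewise, bounds the total variance of $\sum_lz_{l,\varpi(l)}$ by $\frac2M\sum_{l,l'}\|z_{l,l'}\|^2$. By (P2), $\|Q_I\mathbf 1_V\|^2\lesssim|V|^2/\ell$. Including the independent reader errors, the conditional variance of $\hat\theta_I$ is at most

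$$\frac C\ell\sum_{\text{readers }T\in I}|V|^2\cdot\frac1n\sum_i\alpha_i^2\big(\rho_i(T)^2+\sigma^2\big).$$

A cell extends a distance $x$ in a given direction only if that segment contains no other reader. This has probability at most $(1-g_-x)^{M-1}$, so $\mathbb E[|V|^2\mid T]\lesssim M^{-2}$. Taking expectations and using (B.1),

$$\mathbb E\|\hat\theta_I-Q_I\tilde\rho\|^2\lesssim\frac1{M\ell}\,\mathbb E\Big[\frac1n\sum_i\alpha_i^2\big(\|\rho_i\|_I^2+\sigma^2\ell\big)\Big]\lesssim\frac{\mathcal E_I}{M\ell\,\pi_I}.$$

*Second term.* The function $\bar\rho$ is independent of the readers. If $I$ contains a reader, Cauchy–Schwarz gives, for $t\in I$,

$$(\tilde\rho(t)-\bar\rho(t))^2\le\ell\int_I\mathbf 1\{\text{no reader lies strictly between }t\text{ and }u\}\,\bar\rho'(u)^2\,du .$$

The indicator has mean at most $e^{-g_-M|t-u|}$. The interval has no reader with probability at most $e^{-g_-M\ell}\lesssim1/(M\ell)$. Integrating over $t$,

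$$\mathbb E\|\tilde\rho-\bar\rho\|_I^2\lesssim\frac1{M\ell}\,\mathbb E\big[\|\bar\rho\|_I^2+\ell^2\|\bar\rho'\|_I^2\big]\lesssim\frac{\mathcal E_I+\ell^{2r}\,\mathbb E\|X^{(r)}\|_I^2}{M\ell}.$$

The last step uses Jensen's inequality, the fact that $h_{i,I}^{(r)}=0$, and the Sobolev interpolation inequality $\ell^2\|f'\|_I^2\lesssim\|f\|_I^2+\ell^{2r}\|f^{(r)}\|_I^2$.

*Third term.* By (P1), $Q_I\bar\rho$ is the average of $Q_IX_i$ over $N_I$ subjects selected independently of their curves. It is zero when $N_I=0$. By (B.1), its mean squared error is at most $2\,\mathbb E\|Q_IX\|^2/(n\pi_I)$. Since $\|Q_IX\|\le\|X-h_I\|_I$, this is at most $2\mathcal E_I/(n\pi_I)$.

Combining the three bounds with $m\ell\le1$ and Lemma A.1 gives

$$\sum_{I\text{ at level }j}\mathbb E\|\hat\theta_I-Q_I\mu\|^2\lesssim\frac{B_j}n+\frac{\ell^{2r-1}}{nm}.$$

The second term sums over levels to $O(1/n)$. For the base terms, the same argument applies with $\pi_I=1$, $m\ell\asymp1$ and $\sum_I\mathcal E_I\le2$, and gives $O(1/n)$. The theorem follows from (P3) and Lemma A.2. ∎

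## Appendix C: Proof of Theorem 5.1

We use Assouad's lemma [21, Chapter 2] in the following form. Let $\psi_a$ be finitely many orthonormal functions, and let $\mu_\theta=\sum_a\theta_a\delta_a\psi_a$ with $\theta_a\in\{0,1\}$. Suppose that changing one coordinate of $\theta$ changes the law of the data by Kullback–Leibler divergence at most $1/2$. Then every estimator has risk at least $\frac1{16}\sum_a\delta_a^2$ for some $\theta$.

First take constant curves $X\equiv\theta\delta+N(0,1/4)$ with $\delta^2=1/(4n)$. The divergence is $1/2$ even if the curves are revealed. This gives the lower bound $c/n$.

### C.1 The Gaussian family

Let $s=r+3/4$. Let $Z$ be the centered stationary Gaussian process on $\mathbb R$ with spectral density $(2\pi)^{-1}(1+\omega^2)^{-s}$. Its first $r$ derivatives have finite variance. We take

$$X(t)=\mu(t)+c_0m^{-r}Z(mt).$$

The constant $c_0$ is chosen so that the random part has expected squared $H^r$ norm at most $1/2$ for all $m$. Every $\mu$ with $\|\mu\|_{H^r}^2\le1/2$ is then admissible.

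Given its times $T=(T_1,\dots,T_m)$, a subject's data are Gaussian with an almost surely invertible covariance matrix $\Sigma_T$. Adding $f$ to the mean gives total divergence $n\mathcal I(f)/2$, where

$$\mathcal I(f)=\mathbb E\big[f(T)^\top\Sigma_T^{-1}f(T)\big].$$

For a function $\gamma$ on $\mathbb R$, let $|\gamma|_s^2=(2\pi)^{-1}\int|\hat\gamma(\omega)|^2(1+\omega^2)^s\,d\omega$. Fourier inversion and Cauchy–Schwarz give

$$\Big(\sum_lz_l\gamma(u_l)\Big)^2\le|\gamma|_s^2\,\operatorname{Var}\sum_lz_lZ(u_l).$$

Recall that $y^\top\Sigma^{-1}y=\sup_z(z^\top y)^2/(z^\top\Sigma z)$. So, whenever $\gamma(mT_l)=f(T_l)$ for all $l$,

$$f(T)^\top\Sigma_T^{-1}f(T)\le\min\Big\{\sigma^{-2}\sum_lf(T_l)^2,\ c_0^{-2}m^{2r}|\gamma|_s^2\Big\}. \tag{C.1}$$

The first entry is omitted when $\sigma=0$.

### C.2 An interpolation bound

Fix an orthonormal wavelet $\psi\in C^{r+1}$ supported in $[-B,B]$, where $B$ is an integer [8]. Let $\psi_{jk}(t)=2^{j/2}\psi(2^jt-k)$. In the variable $u=mt$, this equals $2^{j/2}\phi(u)$. The function $\phi$ is supported within distance $\eta=Bm2^{-j}$ of a point $u_*$, and $|\phi^{(i)}|\le C\eta^{-i}$ for $i\le r+1$. We use only levels with $\eta\le1/4$.

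Order the points $mT_l$ as $u_0,u_1,\dots$ by their distances $e_0\le e_1\le\cdots$ from $u_*$. Set $e_l=\infty$ for $l\ge m$, and define

$$D_l=\min\{1,\max\{\eta,e_l\}\},\qquad W=D_1\cdots D_r\,D_{r+1}^{1/4}.$$

**Lemma C.1.** There is a function $\gamma$ that agrees with $\phi$ at all $u_l$ and satisfies $|\gamma|_s\le C\,\mathbf 1\{e_0\le\eta\}/W$.

*Proof.* If $e_0>\eta$, take $\gamma=0$. Otherwise we use the following consequence of rescaling the Fourier integral. If $\gamma\in C^{r+1}$ is supported within distance $\beta\le1$ of $u_*$, and $|\gamma^{(i)}|\le A\beta^{-i}$ for $i\le r+1$, then

$$|\gamma|_s\le CA\beta^{1/2-s}=CA\beta^{-r-1/4}. \tag{C.2}$$

If $D_{r+1}\le2\eta$, then $W\asymp\eta^{r+1/4}$, and $\gamma=\phi$ works.

Now suppose $\beta:=D_{r+1}>2\eta$. At most $r+1$ points have $e_l<\beta$. Call such a point *near* if $e_l\le2\eta$, and *far* otherwise. Let $u_0,\dots,u_d$ be the near points, and put

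$$R(u)=\prod_{u_l\text{ far}}\frac{u-u_l}{u_*-u_l}.$$

On $|u-u_*|\le\eta$, each factor lies in $[1/2,3/2]$ and has slope at most $1/(2\eta)$ in absolute value. Hence $\phi/R$, extended by zero, has $i$th derivative $O(\eta^{-i})$.

Let $S$ be the polynomial of degree at most $d$ that interpolates $\phi/R$ at the near points. Newton's formula gives $|S|\lesssim(\beta/\eta)^d$ on $|u-u_*|\le\beta$. On the same interval, $|R|\le\prod_{\text{far}}2\beta/e_l$. Near points have $D_l\le2\eta$, far points have $D_l=e_l$, and all remaining indices $l\le r$ have $D_l=\beta$. Therefore

$$|SR|\lesssim A:=\prod_{l=1}^r\beta/D_l\qquad\text{on }|u-u_*|\le\beta.$$

Fix a smooth cutoff $\chi$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Put

$$\gamma(u)=S(u)R(u)\,\chi\big((u-u_*)/\beta\big).$$

At points with $e_l\le\eta$, the cutoff equals one and $\gamma=\phi$. At every other design point $\phi$ vanishes, and so does one of the three factors of $\gamma$. Since $SR$ has degree at most $r$, its $i$th derivative is $O(A\beta^{-i})$ on the interval. Now (C.2) gives $|\gamma|_s\lesssim1/W$. ∎

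### C.3 Information in one wavelet

**Lemma C.2.** Let $\psi_{jk}$ be supported in $[0,1]$, with $\eta\le1/4$.

1. If $p=1$, then $\mathcal I(\psi_{jk})\lesssim2^jm^2$.
2. If $\sigma>0$ and $\eta\le v$, then $\mathcal I(\psi_{jk})\lesssim m/v$.

*Proof.* Let $U_0,\dots,U_p$ be independent and uniform on $[0,1]$. We first show that, for every nonincreasing $G\ge0$,

$$\mathbb E\big[\mathbf 1\{e_0\le\eta\}G(W)\big]\lesssim\eta\,\mathbb E\,G\Big(U_0^{1/4}\prod_{l=1}^p\max\{U_l,\eta\}\Big). \tag{C.3}$$

Put $d=\min\{r+1,m-1\}$. Then $G(W)=F(e_1\wedge1,\dots,e_d\wedge1)$, where $F$ is nonincreasing in each argument. The $m$ unordered distances are independent with density at most $2g_+/m$. For $i\le d$, the vector $(e_0,\dots,e_i)$ therefore has density at most $(2g_+)^{i+1}$. The event that exactly $i$ of $e_1,\dots,e_d$ are below one contributes at most

$$C\eta\int_{[0,1]^i}F(x,1,\dots,1)\,dx\le C\eta\int_{[0,1]^d}F.$$

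Summing over $i$ and using the monotonicity of $G$ proves (C.3).

For part 1, take $G(x)=x^{-2}$. We have $\mathbb EU_0^{-1/2}=2$ and $\mathbb E\max\{U_1,\eta\}^{-2}\le2/\eta$, so the right side of (C.3) is $O(1)$. By (C.1) and Lemma C.1, $\mathcal I(\psi_{jk})\lesssim2^jm^{2r}\asymp2^jm^2$.

For part 2, suppose first that $\tau>1$. Then $v\le2\sigma^2$, and the first bound in (C.1) gives $\mathcal I(\psi_{jk})\le g_+m/\sigma^2\lesssim m/v$.

Now let $\tau\le1$, and let $\nu$ count the points with $e_l\le\eta$. Use both bounds in (C.1) when $\nu=1$, and the first when $\nu\ge2$. This gives

$$\mathcal I(\psi_{jk})\lesssim2^jm^{2r}\Big(\mathbb E\big[\mathbf 1\{e_0\le\eta\}\min\{\tau^{-2},W^{-2}\}\big]+\tau^{-2}\,\mathbb E[\nu(\nu-1)]\Big).$$

Here $\mathbb E[\nu(\nu-1)]\lesssim\eta^2$. The product $U=U_1\cdots U_p$ has density $\log^{p-1}(1/x)/(p-1)!$ on $(0,1)$. Integration gives, for all $y>0$,

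$$\mathbb E\min\{y^{-2},U^{-2}\}\lesssim y^{-1}\log^{p-1}(e+1/y).$$

Apply this with $y=\tau U_0^{-1/4}\ge\tau$, and write $\mathcal L=\log^{p-1}(e+1/\tau)$. We obtain

$$\mathbb E\min\{\tau^{-2},U^{-2}U_0^{-1/2}\}\lesssim\frac{\mathcal L}\tau\,\mathbb EU_0^{-1/4}\lesssim\frac{\mathcal L}\tau.$$

By (C.3) and $2^j\eta=Bm$,

$$\mathcal I(\psi_{jk})\lesssim m\Big(\frac{m^r\mathcal L}\sigma+\frac\eta{\sigma^2}\Big).$$

Since $v=(1+\tau\mathcal L)\,\sigma m^{-r}/\mathcal L$ and $\tau\mathcal L\lesssim1$, the first term in parentheses is $O(1/v)$. The second is at most $v/\sigma^2\le4/v$. ∎

### C.4 Completing the proof

At a level with $\eta\le1/4$, at least $2^{j-1}$ wavelets are supported in $[0,1]$. Their supports have bounded overlap, so any subset of them has a sum with $H^r$ norm at most $C2^{j(r+1/2)}$.

*The noise term.* If $k_*^{-2r}\le1/n$, the bound $c/n$ already covers this term. Otherwise, the identity $k_*^{-2r}=k_*v/(nm)$ gives $m/k_*<v$. Choose $j$ with $8Bk_*\le2^j<16Bk_*$. Then $\eta\le v/8\le1/4$.

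Use the wavelets of this level with $\delta^2=cv/(nm)$. For small $c$, all the means are admissible, because $\delta^22^{j(2r+1)}\lesssim c$. By Lemma C.2, neighboring divergences are at most $1/2$. Assouad's lemma gives risk $\gtrsim2^j\delta^2\gtrsim k_*^{-2r}$.

*The logarithmic term.* Let $p=1$. Use all levels from $j_1=\lceil\log_2(4Bm)\rceil$ to $j_2=\lfloor(\log_2n)/(2r)\rfloor$, with $\delta_j^2=c\,2^{-j}/(nm^2)$. Every mean satisfies

$$\|\mu_\theta\|_{H^r}\lesssim\sum_{j\le j_2}\delta_j2^{j(r+1/2)}\lesssim\sqrt c\,\frac{2^{j_2r}}{m\sqrt n}\le\sqrt c.$$

For small $c$, the means are therefore admissible, and Lemma C.2 bounds neighboring divergences by $1/2$. Assouad's lemma gives minimax risk $\gtrsim(j_2-j_1+1)_+/(nm^2)$. Finally,

$$\frac{\log n}{nm^2}\lesssim\frac{(j_2-j_1+1)_+}{nm^2}+\frac{1+\log m}{nm^2},$$

and the last term is $O(1/n)$.

Each of the three terms of $\Psi$ is thus at most a constant times the minimax risk. This proves the theorem. ∎
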